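# Capacity reserves for robust transshipment under consistent flow constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust transshipment under consistent flow constraints. Every demand scenario needs an integral flow, and all these flows must agree on a set of fixed arcs. Besides uncapacitated one-way arcs, we admit capacitated two-way free arcs, called lanes. An instance has *reserve* $\alpha$ if a base demand can be routed fractionally within $1/\alpha$ of each lane capacity, and so can the excess of each scenario, using free arcs only.

For networks whose lanes form a bridgeless graph, we characterize the reserves that guarantee a solution for all fixed arcs and any number of scenarios. The threshold is the supremum $\Phi^*$ of the circular flow numbers of bridgeless graphs. For $2\le\alpha<\Phi^*$, feasibility is strongly $\mathcal{NP}$-complete. Reserve 6 suffices and yields a polynomial-time algorithm, and reserve 5 suffices if and only if Tutte's 5-flow conjecture holds. For planar bridgeless lane graphs, the threshold is exactly 4. For arbitrary networks, we also classify the complexity of feasibility under budgeted uncertainty with the same deviation bound at every vertex.

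## 1 Introduction

This paper concerns the *robust transshipment problem under consistent flow constraints* (RobT≡) of Büsing, Koster, and Schmitz [1]. A planner signs contracts on the fixed arcs of a network before the demand is known. Afterwards, only the flow on the free arcs can be adjusted. All flows must be integral.

Without integrality, the problem is a linear program. With it, feasibility is strongly $\mathcal{NP}$-complete already for two scenarios [1]. The polynomial-time algorithms in [1, 2] need a constant number of fixed arcs or special series-parallel instances. Logistic networks rarely have such a structure. However, their roads can often be used in both directions, and their capacities are often generous, which is the motivation for neglecting capacities in [1]. We therefore ask how much spare capacity makes the integrality requirement harmless, wherever the fixed arcs lie and however many scenarios there are.

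The answer is given by nowhere-zero flows. We use the terms of the abstract, which Section 3 defines formally.

First, we prove a dichotomy for every graph $H$ with integral capacities $u$ and load bounds $0<p\le u/2$ (Theorem 2). Consider the instances whose lanes form disjoint subdivisions of $H$ and whose fractional base and excess flows are each bounded by $p$. Suppose that $H$ has a real circulation $\varphi$ with
$$\lceil p(e)+\varphi(e)\rceil+\lceil p(e)-\varphi(e)\rceil\le u(e)\quad\text{for all edges }e.$$
Then all these instances are feasible. If there is no such circulation, their feasibility is strongly $\mathcal{NP}$-complete.

Second, we deduce the reserve thresholds for bridgeless lane graphs (Theorem 3 and Corollary 1). At or above the threshold, every instance is feasible. For every smaller reserve $\alpha\ge2$, feasibility is strongly $\mathcal{NP}$-complete, although the linear relaxation is always feasible.

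| Bridgeless lane graph | Lane capacities | Threshold |
|---|---|---|
| arbitrary | arbitrary | $\Phi^*\in[5,6]$ |
| planar | arbitrary | $4$ |
| arbitrary | all equal to $2k+1$ | $(2k+1)/(k+1/\Phi^*)$ |

The equality $\Phi^*=5$ is Tutte's 5-flow conjecture. For reserve 6, we compute the contracts in polynomial time from the base demand alone (Theorem 1).

Third, we consider networks in which all free arcs are lanes. Here bridges do no harm: a fractional solution that uses at most $1/12$ of each capacity can be turned into an integral one (Theorem 4). The constant $\Phi^*$ also gives a sharp load bound for these networks if the lanes of odd capacity form a bridgeless graph (Theorem 5).

Finally, we consider arbitrary networks without any reserve. Suppose that every vertex may deviate by up to $d$ units and at most $\Gamma\ge d$ units are displaced in total. Feasibility is decidable in polynomial time if $d=\Gamma$, and strongly $\mathcal{NP}$-complete for all fixed $1\le d<\Gamma$ (Theorem 6).

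Section 2 reviews related work, and Section 3 fixes the notation. Section 4 constructs robust flows from circulations. Section 5 proves the converse and derives the thresholds. Sections 6 and 7 treat two-way networks and budgeted uncertainty, and Section 8 concludes.

## 2 Related work

Equal flow requirements go back to Sahni [3], and Meyers and Schulz [4] prove strong inapproximability results for them. Büsing, Koster, and Schmitz introduce such requirements across scenarios, with capacities in [2] and without in [1]. On series-parallel digraphs with a unique source and sink, they split each scenario into the smallest supply and an excess that travels on free arcs. We borrow this split.

Atamtürk and Zhang [5] study two-stage robust flows under demand uncertainty by means of cut conditions. Kong, Schaefer, and Ahmed [6] give conditions under which a two-stage program is totally unimodular. Our results do not need total unimodularity of the two-stage system.

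Tutte [7] conjectured that every bridgeless graph has a nowhere-zero 5-flow. Seymour [8] proves that a nowhere-zero 6-flow exists, and Younger [9] gives a polynomial-time construction. Jaeger [10] and Goddyn, Tarsi, and Zhang [11] relate these flows to orientations in which every cut is nearly balanced. Our Lemma 4 adapts that argument.

The closest uses of nowhere-zero flows in optimization that we know are the dijoin packings of Cornuéjols, Liu, and Ravi [12] and the minimum cost orientations of Chandrasekaran, Liu, and Ravi [13]. In our problem, no orientation is chosen directly. It must be produced by integral contracts on an arbitrary set of fixed arcs. We are not aware of an earlier link between nowhere-zero flows and consistent flow constraints.

A jump from "always feasible" to $\mathcal{NP}$-complete is known for satisfiability with bounded occurrences, by Kratochvíl, Savický, and Tuza [14], and for 5-flows, by Kochol [15]. We use their idea of turning a barely infeasible instance into a gadget. Section 7 considers budgets in the sense of Bertsimas and Sim [16]. Its positive part applies the theorem of Edmonds and Giles [17] in the same way as for highly connected orientations [18].

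## 3 Definition & notations

Let $G=(V,A)$ be a digraph whose arcs are partitioned into *fixed arcs* $A^{\mathrm{fix}}$ and *free arcs* $A^{\mathrm{free}}$. A subset $L\subseteq A^{\mathrm{free}}$ of *lanes* has capacities $u:L\to\mathbb Z_{\ge1}$. All other arcs are *one-way arcs*. The *lane graph* is the undirected multigraph formed by $L$.

We write $\delta^+(S)$, $\delta^-(S)$, and $\delta(S)$ for the arcs leaving, entering, and crossing a vertex set $S$. A function applied to a set denotes the sum of its values. For $f:A\to\mathbb R$, let $\partial f(v)=f(\delta^+(v))-f(\delta^-(v))$.

A *balance* is a vector $b\in\mathbb Z^V$ with $b(V)=0$. A *fractional $b$-flow* is a function $f:A\to\mathbb R$ with
$$\partial f=b,\qquad f(a)\ge0\ \text{ for }a\notin L,\qquad |f(a)|\le u(a)\ \text{ for }a\in L .$$
It is a *$b$-flow* if it is integral. For costs $c:A\to\mathbb Z_{\ge0}$, its cost is $c(f)=\sum_a c(a)|f(a)|$.

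Given a balance $b^\lambda$ for each scenario $\lambda\in\Lambda$, a *robust flow* $\boldsymbol f$ consists of $b^\lambda$-flows $f^\lambda$ that agree on $A^{\mathrm{fix}}$. Its cost is $c(\boldsymbol f)=\max_\lambda c(f^\lambda)$. The common values on the fixed arcs are its *contracts*. An instance is *feasible* if it has a robust flow. Fractional robust flows are defined analogously.

For $L=\emptyset$, this is the RobT≡ problem. Lanes add no expressive power as far as feasibility is concerned. A lane $(v,v')$ of capacity $u$ can be replaced by a new sink of demand $2u$ with free arcs from $v$ and $v'$, whose balances are both raised by $u$.

**Definition 1 (Reserve).** Let an instance be given together with a *base balance* $b^0$, and let $p:L\to\mathbb R_{>0}$ satisfy $2p\le u$. The instance is *$p$-light* if there exist

1. a fractional $b^0$-flow $\tilde f$ with $|\tilde f|\le p$ on $L$, called the *base flow*, and
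2. for each $\lambda\in\Lambda$, a fractional $(b^\lambda-b^0)$-flow $g^\lambda$ with $g^\lambda=0$ on $A^{\mathrm{fix}}$ and $|g^\lambda|\le p$ on $L$, called the *excess flow*.

The instance has *reserve* $\alpha\ge2$ if it is $(u/\alpha)$-light.

Excess flows are non-negative on one-way arcs, like all flows. Every $p$-light instance has the fractional robust flow $(\tilde f+g^\lambda)_{\lambda\in\Lambda}$. When we call feasibility $\mathcal{NP}$-complete on a class of instances, the reduction produces only instances of that class.

The following example shows why integrality matters even under very small loads.

**Example 1.** Let $v,x_0,y_1,x_1,\dots,y_M,x_M,v'$ be a path of lanes of capacity one. A source of one unit has fixed arcs to all vertices $x_j$, and a sink of one unit has fixed arcs from all vertices $y_j$. Fractionally, this unit can be spread so that no lane carries more than $1/(2M)$.

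Now let $k$ further units pass from $v$ to $v'$. Contracts at $x_0$ and $y_1$ permit only $k\in\{-1,0\}$. Contracts at $x_1$ and $y_1$ permit only $k\in\{0,1\}$. Integral contracts thus turn the path into a one-way road, and two conflicting choices in series close it entirely.

We use the Integral Flow Theorem in the following standard form [18]. A *rounding* of $h:A\to\mathbb R$ is an integral function $z$ with $\partial z=\partial h$ and $\lfloor h\rfloor\le z\le\lceil h\rceil$.

**Lemma 1.** *If $\partial h$ is integral, then for all weights $c':A\to\mathbb Z_{\ge0}$ there is a rounding $z$ of $h$ with $\sum_a c'(a)|z(a)|\le\sum_a c'(a)|h(a)|$. It is found by one minimum cost flow computation.*

The weight bound holds because the absolute value is linear between consecutive integers.

A *circulation* of an undirected graph is a real function $\varphi$ on its edges with $\partial\varphi=0$ for a reference orientation. The *circular flow number* $\Phi(H)$ of a bridgeless graph $H$ is the least $r\ge2$ for which a circulation $\psi$ with $1\le|\psi|\le r-1$ exists. For integral $r$, we can round $\psi$ to an integral circulation, a *nowhere-zero $r$-flow*.

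Let $\Phi^*$ be the supremum of $\Phi(H)$ over all bridgeless graphs. We have $\Phi^*\le6$ by [8], and $\Phi^*\ge5$ because the Petersen graph has circular flow number 5 [19].

## 4 Robust flows from circulations

In this section, we give a sufficient condition for feasibility and turn it into an algorithm. We add a circulation to the base flow before rounding it and subtract the same circulation from every excess flow. A suitable circulation keeps the two rounding errors from adding up on any lane.

**Definition 2 (Buffer).** A *load pattern* $(H,u,p)$ is a graph $H$ with capacities $u:E(H)\to\mathbb Z_{\ge1}$ and bounds $0<p\le u/2$. A *buffer* is a circulation $\varphi$ of $H$ with
$$\lceil p(e)+\varphi(e)\rceil+\lceil p(e)-\varphi(e)\rceil\le u(e)\qquad\text{for all }e\in E(H).\tag{1}$$

Condition (1) does not depend on the reference orientation.

**Lemma 2.** *Let a $p$-light instance with base flow $\tilde f$ and excess flows $g^\lambda$ be given. If its lane graph has a buffer $\varphi$, there is a robust flow with*
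$$c(f^\lambda)\le c(\tilde f+g^\lambda)+c(L)\qquad\text{for all }\lambda\in\Lambda .$$
*Its contracts do not depend on the scenarios.*

*Proof.* Extend $\varphi$ by zero to all arcs. By Lemma 1, the function $\tilde f+\varphi$ has a rounding $z$ with
$$\sum_{a\notin L}c(a)z(a)\le\sum_{a\notin L}c(a)\tilde f(a).$$
For $\lambda\in\Lambda$, set $h^\lambda=z+g^\lambda-\varphi$. Then $\partial h^\lambda=b^\lambda$, and $h^\lambda\ge0$ on all one-way arcs. On every lane, (1) gives
$$h^\lambda\le\lceil p+\varphi\rceil+p-\varphi\le u,\qquad h^\lambda\ge-\lceil p-\varphi\rceil-p-\varphi\ge-u .$$
So $h^\lambda$ is a fractional $b^\lambda$-flow, and it equals the integral function $z$ on $A^{\mathrm{fix}}$.

Let $f^\lambda$ be a rounding of $h^\lambda$ with $c(f^\lambda)\le c(h^\lambda)$. Rounding preserves integral values and integral bounds. Hence the flows $f^\lambda$ form a robust flow whose contracts are given by $z$.

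On every lane, $h^\lambda$ differs from $\tilde f+g^\lambda$ by $|z-\tilde f-\varphi|<1$. On the other arcs, its total cost is at most that of $\tilde f+g^\lambda$. This proves the cost bound. ∎

Next, we relate buffers to nowhere-zero flows. Let $\|t\|$ denote the distance from $t\in\mathbb R$ to the nearest integer.

**Lemma 3.** *Let $0<\gamma\le1/2$.*

1. *For all real $p$ and $t$, we have $\lceil p+t\rceil+\lceil p-t\rceil\le\lceil2p\rceil+1$. In particular, (1) holds for every value of $\varphi(e)$ if $u(e)\ge2$ and $p(e)\le u(e)/4$.*
2. *If $u(e)=2k+1$ and $p(e)=k+\gamma$, then (1) holds at $e$ if and only if $\|\varphi(e)\|\ge\gamma$.*
3. *A bridgeless graph $H$ has a circulation with $\|\varphi\|\ge\gamma$ on all edges if and only if $\Phi(H)\le1/\gamma$.*

*Proof.* The first statement follows from $\lceil x\rceil+\lceil y\rceil\le\lceil x+y\rceil+1$ and from $\lceil u/2\rceil+1\le u$ for $u\ge2$.

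For the second, the left-hand side of (1) depends only on $t=\|\varphi(e)\|$ and equals $2k+\lceil\gamma+t\rceil+\lceil\gamma-t\rceil$. Here $\lceil\gamma+t\rceil=1$. The last term is 0 if $t\ge\gamma$ and 1 otherwise.

For the third, if $1\le|\psi|\le1/\gamma-1$, take $\varphi=\gamma\psi$. Conversely, let $z$ be a rounding of $\varphi$. Then $\gamma\le|\varphi-z|\le1-\gamma$, and we take $\psi=(\varphi-z)/\gamma$. ∎

The zero circulation is a buffer for reserve 2 if all capacities are even, and for reserve 3 if all capacities are at least two. It is never a buffer if some lane has capacity one. The following algorithm handles arbitrary capacities.

**Algorithm 4.1**

*Input:* An instance with base balance $b^0$, reserve 6, and a bridgeless lane graph

*Output:* A robust flow

*Method:*

1. Compute a nowhere-zero 6-flow $\psi$ of the lane graph.
2. Compute a fractional $b^0$-flow $\tilde f$ with $|\tilde f|\le u/6$ on $L$.
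3. Compute a rounding $z$ of $\tilde f+\psi/6$ that minimizes $\sum_{a\notin L}c(a)z(a)$.
4. For each $\lambda\in\Lambda$, return a cheapest $b^\lambda$-flow that equals $z$ on $A^{\mathrm{fix}}$.

**Theorem 1.** *For every instance with reserve 6 and a bridgeless lane graph, Algorithm 4.1 computes a robust flow in polynomial time. This flow satisfies the cost bound of Lemma 2.*

*Proof.* By Lemma 3, the circulation $\psi/6$ is a buffer for $p=u/6$. The proof of Lemma 2 shows that the flows of Step 4 exist and satisfy the bound. Step 1 takes polynomial time [9]. The other steps are ordinary flow computations. ∎

The contracts lie between $\lfloor\tilde f\rfloor$ and $\lceil\tilde f\rceil$. Lemma 2 and Theorem 1 therefore remain valid if the fixed arcs have integral lower and upper bounds that the base flow respects. These bounds need no reserve.

## 5 Complexity for load patterns without a buffer

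In this section, we prove the converse of Lemma 2. Section 5.1 constructs an infeasible instance from any load pattern without a buffer. Section 5.2 uses it in a reduction, and Section 5.3 derives the thresholds.

An instance is *of type* $(H,u,p)$ if it is $p$-light and its lane graph is a disjoint union of subdivisions of $H$. Each lane inherits $u$ and $p$ from the edge that it subdivides.

### 5.1 Blocking instance

Let $(H,u,p)$ be a load pattern without a buffer, and fix an orientation of $H$. For each edge $e$, set
$$\sigma(e)=\lceil2p(e)\rceil,\qquad\omega(e)=2u(e)-\sigma(e).$$
Then $2p\le\sigma\le u\le\omega$. For $\ell:E(H)\to\mathbb Z$ and $X\subseteq V(H)$, define
$$\Psi_\ell(X)=\sum_{e\in\delta^+(X)}\bigl(\ell(e)+\omega(e)\bigr)-\sum_{e\in\delta^-(X)}\ell(e)-p(\delta(X)).$$
If the flow on each edge is confined to $[\ell,\ell+\omega]$, then $\Psi_\ell(X)$ is the amount by which the capacity out of $X$ exceeds $p(\delta(X))$.

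**Lemma 4.** *There is an $\varepsilon>0$ such that every integral $\ell$ admits a nonempty set $X\subsetneq V(H)$ with $\Psi_\ell(X)\le-\varepsilon$.*

*Proof.* Assume that $\Psi_\ell(X)\ge0$ for all $X$. Since $\omega\ge2p$, Hoffman's circulation theorem [18] gives a circulation with $\ell+p\le\varphi\le\ell+\omega-p$. Hence
$$\lceil p+\varphi\rceil+\lceil p-\varphi\rceil\le(\ell+\omega)-\ell=\omega .$$
On edges with $\sigma=u$, this is (1). On edges with $\sigma<u$, condition (1) follows from Lemma 3(1). So $\varphi$ is a buffer, a contradiction.

Thus some $X$ has $\Psi_\ell(X)<0$, and this set is neither empty nor $V(H)$. The number $\Psi_\ell(X)+p(\delta(X))$ is an integer smaller than $p(\delta(X))$. We can therefore take
$$\varepsilon=\min_X\bigl(p(\delta(X))-\lceil p(\delta(X))\rceil+1\bigr)>0.\qquad∎$$

**Construction of the blocking instance.** Take $N=\lceil1/\varepsilon\rceil$ disjoint copies of $H$ and call their vertices *branch vertices*. Since $\sigma-1<2p$, there is an integer $M\ge1$ with
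$$T(e):=(\sigma(e)-1)(M+1)+1\le2Mp(e)\qquad\text{for all edges }e .$$
In every copy, replace each edge $e=(v,v')$ by an *edge gadget* with three parts:

- a path of lanes $v,x_0,y_1,x_1,\dots,y_M,x_M,v'$, oriented from $v$ to $v'$;
- a source of supply $T(e)$ with fixed arcs to $x_0,\dots,x_M$;
- a sink of demand $T(e)$ with fixed arcs from $y_1,\dots,y_M$.

These supplies and demands form the base balance $b^0$, which is also scenario 0.

There is one further scenario for every tuple $\mathbf X=(X_1,\dots,X_N)$, where $X_i$ is a nonempty proper subset of the branch vertices of copy $i$. Add a vertex $s_{\mathbf X}$ with free one-way arcs to all vertices of $\bigcup_iX_i$. Add a vertex $t_{\mathbf X}$ with free one-way arcs from all other branch vertices. Scenario $\mathbf X$ has the balance $b^0$ together with a supply at $s_{\mathbf X}$ and a demand at $t_{\mathbf X}$ of
$$q_{\mathbf X}=\lfloor P_{\mathbf X}\rfloor\ \text{ units},\qquad\text{where }P_{\mathbf X}=\sum_{i=1}^Np(\delta(X_i)).$$

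No arc enters $s_{\mathbf X}$, and no arc leaves $t_{\mathbf X}$. Their arcs therefore carry no flow in any scenario other than $\mathbf X$.

**Properties of the blocking instance.** We first show that integral contracts narrow the range of every edge gadget.

**Lemma 5.** *For every robust flow and every edge gadget $e$, there is an integer $\ell(e)$ with the following property. In each scenario $\lambda$, the difference $f^\lambda-f^0$ has the same value on all lanes of the gadget, and this value lies in $[\ell(e),\ell(e)+\omega(e)]$.*

*Proof.* The difference vanishes on fixed arcs, and the inner vertices of the path have balance zero in all scenarios. So it has a constant value $g$ along the path.

Since $T(e)>(\sigma(e)-1)(M+1)$, some vertex $x_j$ receives at least $\sigma(e)$ units on its fixed arc. Let $a$ and $a'$ be the lanes entering and leaving $x_j$. Then $f^0(a')\ge f^0(a)+\sigma(e)$. Set $\ell(e)=-u(e)-f^0(a)$. The capacity of $a$ gives $g\ge\ell(e)$. The capacity of $a'$ gives $g\le u(e)-f^0(a')\le\ell(e)+\omega(e)$. ∎

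**Lemma 6.** *The blocking instance is of type $(H,u,p)$ and is infeasible.*

*Proof.* In the gadget of $e$, let each vertex $y_j$ receive $T(e)/(2M)\le p(e)$ units from each of its two neighbors on the path. Supply and collect these units on the fixed arcs. This defines a base flow.

For scenario $\mathbf X$ with $q_{\mathbf X}>0$, send $p(e)\,q_{\mathbf X}/P_{\mathbf X}$ units out of $X_i$ along each edge $e\in\delta(X_i)$. Supply them from $s_{\mathbf X}$ and collect them at $t_{\mathbf X}$. This is an excess flow. For $q_{\mathbf X}=0$, take the zero flow. Thus the instance is $p$-light.

Assume that a robust flow exists. Lemma 5 gives an integral function $\ell_i$ on each copy $i$. By Lemma 4, choose $X_i$ with $\Psi_{\ell_i}(X_i)\le-\varepsilon$, and let $\mathbf X=(X_1,\dots,X_N)$. The difference $f^{\mathbf X}-f^0$ sends $q_{\mathbf X}$ units out of $\{s_{\mathbf X}\}\cup\bigcup_iX_i$, all of them through edge gadgets. Therefore
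$$q_{\mathbf X}\le\sum_{i=1}^N\bigl(\Psi_{\ell_i}(X_i)+p(\delta(X_i))\bigr)\le P_{\mathbf X}-N\varepsilon\le P_{\mathbf X}-1<q_{\mathbf X},$$
a contradiction. ∎

### 5.2 Dichotomy for load patterns

We reduce from the instances constructed in the proof of [1, Theorem 1]. Such an instance $\mathcal J$ has no lanes, contains a directed $(s,t)$-path, and has two scenarios. They send 1 and $D+1$ units from $s$ to $t$, where $D\ge1$ is polynomially bounded. Deciding the feasibility of these instances is $\mathcal{NP}$-complete.

**Theorem 2.** *Let $(H,u,p)$ be a load pattern.*

1. *If it has a buffer, every instance of type $(H,u,p)$ is feasible.*
2. *Otherwise, some instance of this type is infeasible, and feasibility is strongly $\mathcal{NP}$-complete for instances of this type. This holds for a number of scenarios that depends only on the pattern.*

*Proof.* A buffer extends to subdivisions and disjoint unions, so Lemma 2 proves the first statement.

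Suppose that no buffer exists. Lemma 6 gives an infeasible instance. Feasibility is an integer program and hence in $\mathcal{NP}$.

If all values $q_{\mathbf X}$ of the blocking instance are replaced by zero, it becomes feasible, since we can round the base flow. Raise them to their original values one unit at a time. At some step, a feasible instance $\mathcal B^-$ turns into an infeasible instance $\mathcal B^+$ through one additional unit in a scenario $\mathbf Y$. Scaling down the excess flows shows that $\mathcal B^+$ is $p$-light. Its size depends only on the pattern.

Given $\mathcal J$, take its network and $D$ disjoint copies of $\mathcal B^+$. For each copy, add two free one-way *connectors* $(s_{\mathbf Y},s)$ and $(t,t_{\mathbf Y})$. The new instance $\mathcal I$ has the scenarios of $\mathcal B^+$, applied to all copies simultaneously. On the network of $\mathcal J$, the base balance and all scenarios equal the first scenario of $\mathcal J$.

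Instance $\mathcal I$ is of type $(H,u,p)$, because all excess flows can stay inside the copies. It has polynomial size, and its capacities and balances are bounded by a constant. We show that $\mathcal I$ is feasible if and only if $\mathcal J$ is.

Let $(h^1,h^2)$ be a robust flow for $\mathcal J$. In each copy, use a robust flow for $\mathcal B^-$. In scenario $\mathbf Y$, send one unit along every connector and use $h^2$. In all other scenarios, leave the connectors empty and use $h^1$. This is a robust flow for $\mathcal I$.

Conversely, consider a robust flow for $\mathcal I$. The connectors are empty in all scenarios except $\mathbf Y$. In scenario $\mathbf Y$, the two connectors of a copy carry the same amount, because the balances of the copy sum to zero. This amount is at least one, since $\mathcal B^+$ is infeasible.

On the network of $\mathcal J$, scenarios 0 and $\mathbf Y$ thus give $(s,t)$-flows of value 1 and of value at least $D+1$. They agree on the fixed arcs. A convex combination of them has value exactly $D+1$, and rounding it leaves the fixed arcs unchanged. Hence $\mathcal J$ is feasible. ∎

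### 5.3 Reserve thresholds

Let $\mathcal G$ be a class of bridgeless graphs that contains a graph with an edge and is closed under subdivision and disjoint union. Set $\Phi(\mathcal G)=\sup_{H\in\mathcal G}\Phi(H)$.

We call $\alpha^*$ the *threshold* of a family of networks if two statements hold. First, every instance with reserve $\alpha\ge\alpha^*$ is feasible. Second, for each $2\le\alpha<\alpha^*$, infeasible instances with reserve $\alpha$ exist, and feasibility is strongly $\mathcal{NP}$-complete for instances with reserve $\alpha$.

**Theorem 3.** *Consider the networks whose lane graph belongs to $\mathcal G$.*

1. *If all lanes have capacity $2k+1$, the threshold is $(2k+1)/(k+1/\Phi(\mathcal G))$.*
2. *If capacities are arbitrary and $\Phi(\mathcal G)\ge4$, the threshold is $\Phi(\mathcal G)$.*

*Proof.* For the first statement, write $p=(2k+1)/\alpha=k+\gamma$. As $\alpha\ge2$, we have $\gamma\le1/2$. If $\gamma\le0$, the zero circulation is a buffer. Otherwise, by Lemma 3, a graph $H\in\mathcal G$ has a buffer if and only if $\Phi(H)\le1/\gamma$. So all graphs in $\mathcal G$ have a buffer exactly if $\gamma\le1/\Phi(\mathcal G)$. Theorem 2 proves the claim.

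For the second statement, the case $k=0$ gives infeasibility and hardness below $\Phi(\mathcal G)$. For $\alpha\ge\Phi(\mathcal G)\ge4$, take a circulation with $\|\varphi\|\ge1/\alpha$. It satisfies (1) on lanes of capacity one by Lemma 3(2), and on all other lanes by Lemma 3(1). Lemma 2 applies. ∎

**Corollary 1.** *For bridgeless lane graphs, the threshold is $\Phi^*$. Reserve 5 guarantees feasibility on these networks if and only if Tutte's 5-flow conjecture holds. For planar bridgeless lane graphs, the threshold is 4.*

*Proof.* Tutte's conjecture states that $\Phi^*\le5$. The Four Color Theorem [20] and planar duality [7] give $\Phi(H)\le4$ for planar bridgeless $H$, and $\Phi(K_4)=4$. Apply Theorem 3(2). ∎

Bridgelessness cannot be dropped. A single edge of capacity one has no buffer for any $p>0$. By Theorem 2, feasibility is strongly $\mathcal{NP}$-complete for every constant reserve if the lanes form disjoint paths.

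## 6 Special case of two-way networks

In this section, we consider *two-way networks*, in which every free arc is a lane. The fixed arcs remain arbitrary. We first show that these networks need no assumption on bridges.

**Theorem 4.** *Let a two-way network be given.*

1. *Suppose that a balance $b^0$ has a fractional flow with $|\tilde f|\le u/6$ on $L$. In polynomial time, one can compute integral contracts that extend to a $b$-flow for every balance $b$ with*
$$|b(S)-b^0(S)|\le\tfrac16\,u(\delta(S)\cap L)\qquad\text{for all }S\subseteq V.\tag{2}$$
2. *A fractional robust flow $\tilde{\boldsymbol f}$ with $|\tilde f^\lambda|\le u/12$ on $L$ for all $\lambda$ can be turned in polynomial time into a robust flow of cost at most $c(\tilde{\boldsymbol f})+c(L)$.*

*Proof.* By the max-flow min-cut theorem, (2) yields an excess flow $g$ for $b$ with $|g|\le u/6$. Run Algorithm 4.1 with a nowhere-zero 6-flow on the lanes that are not bridges, and with $\psi=0$ on the bridges. By Lemma 3, condition (1) can fail only on a bridge $e$ of capacity one.

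Such a bridge is the only free arc in some cut $\delta(S)$. Hence $g(e)=\pm(b(S)-b^0(S))$ is an integer, and $|g(e)|\le1/6$ forces $g(e)=0$. In the proof of Lemma 2, the flow on $e$ is then $z(e)\in\{-1,0,1\}$. The rest of that proof is unchanged, which gives the first statement.

For the second, choose a scenario $\mu$ as the base and set $\tilde f=\tilde f^\mu$ and $g^\lambda=\tilde f^\lambda-\tilde f^\mu$. Then $|g^\lambda|\le u/6$, and the same argument gives the cost bound of Lemma 2. ∎

The contracts of Theorem 4(1) are within a factor of 12 of the most robust ones for all directions of deviation at once. Indeed, let $\Delta$ be a balance, and suppose that some contracts, even fractional ones, serve both $b^0$ and $b^0+12\Delta$. The two flows differ by at most $2u$ on each lane. So $b^0+\Delta$ satisfies (2).

The blocking instance uses free one-way arcs. The next theorem shows that $\Phi^*$ appears without them. For $0<\gamma\le1/2$, let
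$$p_\gamma(e)=\begin{cases}u(e)/2&\text{if }u(e)\text{ is even},\\(u(e)-1)/2+\gamma&\text{if }u(e)\text{ is odd}.\end{cases}$$

**Theorem 5.** *Consider the two-way networks whose lanes of odd capacity form a bridgeless graph. All $p_\gamma$-light instances on these networks are feasible if and only if $\gamma\le1/\Phi^*$.*

*Proof.* Let $\gamma\le1/\Phi^*$. Take a circulation with $\|\varphi\|\ge\gamma$ on the odd lanes and $\varphi=0$ on the even lanes. It is a buffer by Lemma 3, so Lemma 2 applies.

Let $\gamma>1/\Phi^*$. Choose a connected bridgeless graph $H$ with $\Phi(H)>1/\gamma$. With $u=1$ and $p=\gamma$, it has no buffer. Take $N$ copies of $H$ as in Section 5.1, and let $W$ be the set of all branch vertices. Join every two vertices of $W$ by a *new edge* with $u=2$ and $p=1$, so that $\sigma=\omega=2$. Replace all old and new edges by edge gadgets, with $M$ large enough for both. This defines scenario 0 and its base flow.

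For each nonempty $X\subsetneq W$, we define a scenario by its excess flow. Let $P=p(\delta(X))$, counting old and new edges. Send $p(e)\lfloor P\rfloor/P$ units out of $X$ along each $e\in\delta(X)$. Now choose $x\in X$. Along the new edge from $x$ to each other vertex of $X$, send less than one unit, so that the net outflow of that vertex becomes integral. The net outflow of $x$ is then integral as well, since the total is $\lfloor P\rfloor$. Do the same in $W\setminus X$.

The resulting instance is $p_\gamma$-light. Assume that it has a robust flow. The proof of Lemma 5 gives integers $\ell(e)$ for all old and new edges. Let $\widehat\Psi_\ell$ be defined like $\Psi_\ell$, but on the whole graph on $W$. The scenario of $X$ gives $\lfloor P\rfloor\le\widehat\Psi_\ell(X)+P$. Hence
$$\widehat\Psi_\ell(X)>-1\qquad\text{for all }X\subseteq W.\tag{3}$$

A new edge contributes $\ell(e)+1$ to $\widehat\Psi_\ell(X)$ if it leaves $X$, and $-\ell(e)-1$ if it enters $X$. The new edges thus contribute $m(X)$ in total, for some $m\in\mathbb Z^W$ with $m(W)=0$.

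For the set $W_i$ of branch vertices of copy $i$, inequality (3) gives $m(W_i)\ge0$. So $m(W_i)=0$ for all $i$. Since $H$ is connected, there is an integral function $\ell'$ on the old edges with $\partial\ell'=m$. It follows that
$$\widehat\Psi_\ell(X)=\sum_{i=1}^N\Psi_{\ell+\ell'}(X\cap W_i),$$
where the $i$-th term is evaluated in copy $i$. By Lemma 4, we can choose $X$ so that every term is at most $-\varepsilon$. This contradicts (3). ∎

## 7 Complexity for budgeted uncertainty

In this section, we assume no reserve, so a scenario may also cancel base flow on one-way arcs. Instead, we restrict the shape of the scenario set. For a balance $b^0$ and integers $1\le d\le\Gamma$, the scenarios are the elements of
$$\mathcal U(d,\Gamma)=\Bigl\{b^0+\Delta:\ \Delta\in\mathbb Z^V,\ \Delta(V)=0,\ \max_v|\Delta(v)|\le d,\ \sum_v|\Delta(v)|\le2\Gamma\Bigr\}.$$

**Lemma 7.** *Contracts $x:A^{\mathrm{fix}}\to\mathbb R_{\ge0}$ extend to a fractional robust flow for $\mathcal U(d,\Gamma)$ if and only if*
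$$-\partial x(S)\le u(\delta(S)\cap L)-b^0(S)-\min\{\Gamma,\,d|S|,\,d|V\setminus S|\}\tag{4}$$
*for every nonempty $S\subsetneq V$ that no free one-way arc leaves. Integral contracts that satisfy (4) extend to a robust flow.*

*Proof.* In scenario $b$, the free arcs must carry $b-\partial x$. By the max-flow min-cut theorem, this is possible if and only if $b(S)-\partial x(S)\le u(\delta(S)\cap L)$ for all the stated sets. The maximum of $\Delta(S)$ over all scenarios is the minimum in (4). The last statement follows from Lemma 1. ∎

**Theorem 6.**

1. *If $d=\Gamma$, every network that has a fractional robust flow for $\mathcal U(d,\Gamma)$ has a robust flow. One can decide feasibility, and find feasible integral contracts that minimize $\sum_{a\in A^{\mathrm{fix}}}c(a)x(a)$, in time polynomial in the encoding length of the network, $b^0$, and $\Gamma$.*
2. *For all fixed $1\le d<\Gamma$, feasibility is strongly $\mathcal{NP}$-complete, even without lanes.*

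*Proof.* Two sets *cross* if their intersection, both their differences, and the complement of their union are nonempty. The family of sets in Lemma 7 is closed under union and intersection of crossing pairs. For $d=\Gamma$, the minimum in (4) is constant. The right-hand side of (4) is then integral and submodular on crossing pairs.

By the Edmonds–Giles theorem [17], such a system together with $x\ge0$ defines an integral polyhedron. A violated inequality can be found by one minimum cut computation for each ordered pair of vertices. The ellipsoid method therefore finds an optimal vertex in polynomial time [18]. This proves the first statement.

For fixed $\Gamma$, there are polynomially many scenarios, so feasibility is in $\mathcal{NP}$. We reduce from Vertex Cover with a graph $K$ and a bound $k$. The network has the following parts.

- Each $v\in V(K)$ is a vertex with supply $\Gamma-1$.
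- For each edge $e$ and each end $v$ of $e$, there is a directed cycle $C_{v,e}$ of $\Gamma$ free arcs with balance zero at all its vertices, and a free arc from $v$ into this cycle.
- A vertex $r$ with supply $k+d$ has a fixed arc to each $v\in V(K)$. We call its contract $x_v$.
- For each edge $e=\{v,v'\}$, a vertex $r_e$ with supply $1+d$ has fixed arcs into $C_{v,e}$ and $C_{v',e}$. We call their contracts $y_{v,e}$ and $y_{v',e}$.
- A directed cycle $Z$ of $\Gamma$ free arcs contains a vertex with the entire base demand. Every vertex outside $Z$ has a free arc into $Z$.

Every set $S$ in Lemma 7 contains $Z$. Its complement $R$ consists of vertices of the forms $r$, $r_e$, and $v$, and of whole cycles $C_{v,e}$, each together with its vertex $v$. Let $\nu(R)$ be the base supply of $R$ plus its net inflow on fixed arcs. Since $|S|\ge\Gamma$, condition (4) reads $\nu(R)\ge\min\{\Gamma,d|R|\}$. For the sets $\{r\}$, $\{r_e\}$, and $\{v\}\cup V(C_{v,e})$, this means
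$$\sum_vx_v\le k,\qquad y_{v,e}+y_{v',e}\le1,\qquad x_v+y_{v,e}\ge1.\tag{5}$$

Conversely, (5) implies all other conditions. Every vertex $r$, $r_e$, or $v$ contributes at least $d$ to $\nu$. Every cycle contributes a non-negative amount, and a cycle together with its vertex $v$ contributes at least $\Gamma$.

In a non-negative integral solution of (5), every edge has an end $v$ with $y_{v,e}=0$ and hence $x_v\ge1$. This gives a vertex cover of size at most $k$. Conversely, let $x$ be the indicator vector of such a cover and set $y_{v,e}=1-x_v$. This solves (5). ∎

## 8 Conclusion

We characterized the load patterns that guarantee an integral robust flow for all fixed arcs and any number of scenarios. For every other pattern, feasibility is strongly $\mathcal{NP}$-complete. On bridgeless lane graphs, the required reserve is $\Phi^*$, and on planar bridgeless lane graphs it is 4. Any improvement of the constant 6 in Theorem 1 would strengthen Seymour's theorem, and the constant 5 is equivalent to Tutte's conjecture. For budgeted uncertainty, feasibility is tractable on all networks when every vertex may use the whole budget, and hard for every smaller fixed deviation bound.

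Our results concern feasibility. For the worst-case cost, Theorems 1 and 4 give only additive bounds. It remains open whether the constants 6 and 12 in Theorem 4 can be lowered without progress on Tutte's conjecture, and how the threshold behaves for two or three scenarios.
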